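\documentclass[12pt]{iopart}

\usepackage{iopams}

\newcommand{\Pf}{\mathop{\rm Pf}\nolimits}
\newcommand{\Qdet}{\mathop{\rm Qdet}\nolimits}
\newcommand{\sgn}{\mathop{\rm sgn}\nolimits}
\newcommand{\erfc}{\mathop{\rm erfc}\nolimits}
\newcommand{\cF}{{\cal F}}

\begin{document}

\title[Real Ginibre Correlations from One Identity]{Correlations of the Real Ginibre Ensemble of Even Dimension from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For even dimension $N$, all $n$-point eigenvalue densities of the real Ginibre ensemble are known to be quaternion determinants built from a truncated exponential kernel. We prove this directly from the Gaussian matrix measure by means of one identity, which removes an eigenvalue together with a signed partner. Applied to Lagrange's interpolation formula, the identity gives the kernel. Applied to the densities, it gives the row expansion of a Pfaffian. No joint eigenvalue density, generating functional, Grassmann variables or skew-orthogonal polynomials are needed.
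\end{abstract}

\section{Introduction}

Of the three Gaussian ensembles introduced by Ginibre in 1965 \cite{Ginibre65}, the one with real entries was the last to be solved. Its joint eigenvalue density, found by Lehmann and Sommers \cite{Lehmann91} and by Edelman \cite{Edelman97}, has a separate sector for each possible number of real eigenvalues. Pfaffians appeared in the work of Kanzieper and Akemann \cite{Kanzieper05} and of Sinclair \cite{Sinclair07}, and Forrester and Nagao \cite{Forrester07} obtained the real and the complex correlations. For even dimension, the general result including mixed correlations is due to Sommers \cite{Sommers07} and to Borodin and Sinclair \cite{Borodin09}.

The shortest derivation known to us is that of Sommers and Wieczorek \cite{Sommers08,Khoruzhenko11}, combined with the calculation of the kernel by Akemann, Phillips and Sommers \cite{Akemann09}. It has four stages. One derives the ordered joint density, sums its sectors to a Pfaffian generating functional by integrating over alternate variables, identifies the inverse of a moment matrix, and expands the functional in fermionic diagrams. The version reviewed in \cite{Byun23} uses skew-orthogonal polynomials and Fredholm Pfaffians for the last two stages. Tribe and Zaboronski \cite{Tribe23} avoid the joint density, and obtain the Pfaffian law of the real eigenvalues in the bulk limit.

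Here we prove the full result of \cite{Sommers07} from a single identity relating dimensions that differ by two. Throughout, $N\geqslant2$ is even and the matrix $J$ has independent standard real Gaussian entries. The result is expressed through the kernel
\begin{equation}
\label{K}
K(z,w)=\frac{z-w}{2\sqrt{2\pi}}\sum_{j=0}^{N-2}\frac{(zw)^j}{j!}
\end{equation}
and a skew-symmetric measure in the variables $z=x+iy$, $w=x'+iy'$,
\begin{equation}
\label{F}
\fl \cF(z,w)={\rm e}^{-(z^2+w^2)/2}\left[2i\,\delta^2(z-\bar w)\sgn(y)\erfc(\sqrt2\,|y|)+\delta(y)\delta(y')\sgn(x'-x)\right].
\end{equation}
All absolute moments of $\cF$ are finite, because $\erfc(u)\leqslant{\rm e}^{-u^2}$ for $u\geqslant0$. We show that every $n$-point density, with real, complex or mixed arguments, is the quaternion determinant (\ref{main}) formed from $K$ and $\cF$. We also recover the fact that the coefficients of $K$ form the inverse of
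\begin{equation}
\label{A}
A_{kl}=\int d^2z\,d^2w\;\cF(z,w)\,z^{k-1}w^{l-1},\qquad 1\leqslant k,l\leqslant N .
\end{equation}

Three short calculations are taken from earlier work, and we repeat them in full. They are one step of the real Schur decomposition \cite{Edelman97}, the eigenvalue law of a $2\times2$ block with real and complex pairs treated together \cite{Sommers08}, and the average of two characteristic polynomials, whose role as the kernel was pointed out in \cite{Akemann09}. The device of cancelling the modulus of a Jacobian against a sign is used in \cite{Tribe23}. What appears to be new is the use of the sum rule (\ref{signs}), which inserts such signs without changing the observable, and the use of Lagrange interpolation at the eigenvalues to produce the Pfaffians.

\section{Removal of a pair}

Let $\langle\cdots\rangle_L$ be the average over the ensemble of even dimension $L$. We write $\Lambda$ for the spectrum, which is almost surely simple, and $\chi(z)=\prod_{\lambda\in\Lambda}(z-\lambda)$ for the characteristic polynomial. Both always refer to the matrix being averaged over. For $L=0$ we put $\Lambda=\emptyset$ and $\chi=1$.

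We claim that for each even $L\geqslant2$ there is a constant $c_L$ such that
\begin{equation}
\label{pair}
\fl \Bigl\langle\sum_{\lambda\in\Lambda}g(\lambda,\Lambda\setminus\lambda)\Bigr\rangle_L
=c_L\int d^2z\,d^2w\;\cF(z,w)\,(w-z)\,\bigl\langle\chi(z)\chi(w)\,g(z,\Lambda\cup w)\bigr\rangle_{L-2}
\end{equation}
for every measurable $g$ for which the right side converges absolutely. The proof has three steps.

\medskip\noindent{\it Signs.}
Call two distinct eigenvalues $\lambda,\mu$ {\it partners} if they are both real or are complex conjugates. Unordered pairs of partners correspond bijectively to the $J$-invariant planes in $\mathbb{R}^L$. For such a pair the number
\[
D(\lambda,\mu)=\prod_{\nu\in\Lambda\setminus\{\lambda,\mu\}}(\lambda-\nu)(\mu-\nu)
\]
is real and nonzero. Every eigenvalue $\lambda$ obeys the sum rule
\begin{equation}
\label{signs}
\sum_{\mu\ {\rm partner\ of}\ \lambda}\sgn D(\lambda,\mu)=1 .
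\end{equation}
Indeed, a nonreal $\lambda$ has the single partner $\bar\lambda$, and then $D$ is a squared modulus. For real $\lambda$ and $\mu$, each real eigenvalue between them contributes a minus sign to $D$, and nothing else does. Moving away from $\lambda$ in either direction, we therefore meet the signs $+,-,+,\ldots$. The number of real eigenvalues is even, so one direction has an odd number of terms and the other an even number. This gives (\ref{signs}). The same alternating sum underlies de Bruijn's Pfaffian of sign functions \cite{deBruijn55}.

\medskip\noindent{\it Jacobian.}
For each plane $V$ choose, piecewise smoothly in $V$, an orthogonal matrix $O$ whose first two columns span $V$. The matrices that leave $V$ invariant are
\[
J=OTO^{\rm T},\qquad T=\left(\begin{array}{cc}B&C\\0&J'\end{array}\right),
\]
with $B$ of size $2\times2$. The map $(V,T)\mapsto J$ covers $J$ once for each invariant plane, and the corresponding partners $\lambda,\mu$ are the eigenvalues of $B$. We have
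\[
O^{\rm T}dJ\,O=dT+[O^{\rm T}dO,T].
\]
Let $dX$ be the lower left block of $O^{\rm T}dO$. Its entries multiply to the invariant volume element $dV$ on the compact manifold of planes. The lower left block of $O^{\rm T}dJ\,O$ is $dX\,B-J'dX$, and the other blocks are $dB$, $dC$, $dJ'$ up to terms linear in $dX$. The linear map $X\mapsto XB-J'X$ has the eigenvalues $\lambda-\nu$ and $\mu-\nu$, with $\nu$ in the spectrum $\Lambda'$ of $J'$. Hence
\[
dJ=|D(\lambda,\mu)|\,dV\,dB\,dC\,dJ' .
\]
Now multiply each term on the left of (\ref{pair}) by (\ref{signs}). The result is a sum over invariant planes and over the two orders of $\lambda,\mu$. When we change variables, the sign turns $|D|$ into $D=\det(\lambda-J')\det(\mu-J')$. The Gaussian weight factorizes over $B$, $C$ and $J'$, so the integrals over $V$ and $C$ give a constant. Up to this constant, the left side of (\ref{pair}) is the average of
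\begin{equation}
\label{blocks}
\det(\lambda-J')\det(\mu-J')\,g(\lambda,\Lambda'\cup\mu),
\end{equation}
where $B$ and $J'$ are independent Ginibre matrices and $\lambda,\mu$ are the eigenvalues of $B$ in random order. The same change of variables, with $|g|$ and without signs, shows that absolute convergence of this average justifies the calculation.

\medskip\noindent{\it The block $B$.}
Write
\[
B=\left(\begin{array}{cc}x+\alpha&\beta+\gamma\\ \beta-\gamma&x-\alpha\end{array}\right).
\]
Then $x,\alpha,\beta,\gamma$ are independent centred Gaussians of variance $1/2$. The eigenvalues are $z,w=x\pm\sqrt\sigma$ with $\sigma=\alpha^2+\beta^2-\gamma^2$. Since $\alpha^2+\beta^2$ is exponentially distributed with mean 1, the density of $(x,\sigma)$ is
\[
\frac{{\rm e}^{-x^2}}{\pi}\int_{\gamma^2>-\sigma}d\gamma\;{\rm e}^{-\sigma-2\gamma^2}
=\frac{{\rm e}^{-x^2-\sigma}}{\sqrt{2\pi}}\,\erfc\sqrt{2\max(-\sigma,0)} ,
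\]
and here $x^2+\sigma=(z^2+w^2)/2$. For real $z,w$ we have $dx\,d\sigma=\frac12|w-z|\,dz\,dw$. For $z=\bar w=x+iy$ we have $dx\,d\sigma=2|y|\,dx\,dy$, and $2|y|=\frac12(w-z)\,2i\sgn(y)$. With a further factor $1/2$ for the random order, the law of $(z,w)$ is therefore the probability measure
\begin{equation}
\label{two}
\frac{(w-z)\,\cF(z,w)}{4\sqrt{2\pi}} .
\end{equation}
Averaging (\ref{blocks}) with (\ref{two}) proves (\ref{pair}).

\medskip
To use (\ref{pair}) repeatedly, we keep a list of the points already removed. For a list $W=(w_1,\ldots,w_m)$ of complex numbers, of even length $m\leqslant N$, define a weight and a weighted average by
\begin{eqnarray}
h(W,\Lambda)=\prod_{a<b}(w_b-w_a)\prod_{a=1}^m\prod_{\lambda\in\Lambda}(w_a-\lambda),\\
{[\phi]}_W=c_Nc_{N-2}\cdots c_{N-m+2}\,\bigl\langle h(W,\Lambda)\,\phi(\Lambda)\bigr\rangle_{N-m}.
\end{eqnarray}
Thus $[\phi]_\emptyset=\langle\phi\rangle_N$. For even $m>N$ we put $[\phi]_W=0$. Comparing factors, we find
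\[
(w-z)\,\chi(z)\chi(w)\,h(W,\Lambda\cup\{z,w\})=h((W,z,w),\Lambda).
\]
So (\ref{pair}), with the weight $h$ included in $g$, becomes
\begin{equation}
\label{master}
\Bigl[\,\sum_{\lambda\in\Lambda}g(\lambda,\Lambda\setminus\lambda)\Bigr]_W
=\int d^2z\,d^2w\;\cF(z,w)\,\bigl[\,g(z,\Lambda\cup w)\bigr]_{W,z,w}.
\end{equation}
In words, an eigenvalue that is singled out joins the list together with a partner. This holds for all even $m$, since both sides vanish for $m\geqslant N$. The rest of the proof consists of two choices of $g$.

\section{Symplectic kernel}

Put $G(W)=[1]_W$. This is a polynomial of degree less than $N$ in each $w_a$. Let $m\leqslant N$ and let the $w_a$ be distinct. Then $W$ and $\Lambda$ together almost surely provide $N$ distinct nodes $v$. For any polynomial $p$ of degree less than $N$, Lagrange's formula reads
\begin{equation}
\label{lagrange}
p(t)=\sum_{a=1}^m p(w_a)\,\ell_{w_a}(t)+\sum_{\lambda\in\Lambda}p(\lambda)\,\ell_\lambda(t),
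\end{equation}
where $\ell_v(t)=\prod_{v'\neq v}(t-v')/(v-v')$.

Apply $[\cdots]_W$ to (\ref{lagrange}). Multiplying $h(W,\Lambda)$ by $\ell_{w_a}(t)$ just replaces $w_a$ by $t$. Hence $[\ell_{w_a}(t)]_W=G(W^{a\to t})$, where $W^{a\to t}$ is the list after this replacement. In the second sum use (\ref{master}). The node $\lambda$ then becomes the entry $z$ of the list $(W,z,w)$, and by the same rule it is replaced by $t$. We obtain
\begin{equation}
\label{interp}
\fl p(t)\,G(W)=\sum_{a=1}^m p(w_a)\,G(W^{a\to t})+\int d^2z\,d^2w\;p(z)\,\cF(z,w)\,G(W,t,w).
\end{equation}
The denominators vanish only on null sets and cancel against $h$. What remains is polynomial in $z$, $w$ and the matrix entries, so the convergence required in (\ref{master}) holds. By continuity (\ref{interp}) extends to coinciding $w_a$, and for $m>N$ it is trivially true.

To find $G$ for two arguments, expand $\chi$ in principal minors of $J$. The monomials in these minors are all different, and each is a product of distinct entries, so they are orthonormal. There are ${L\choose j}j!$ of them of degree $j$. Therefore
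\begin{equation}
\langle\chi(t)\chi(w)\rangle_L=\sum_{j=0}^L{L\choose j}j!\,(tw)^{L-j}=L!\sum_{j=0}^L\frac{(tw)^j}{j!}.
\end{equation}
With $L=N-2$ this gives $G(t,w)=\kappa K(w,t)$ for some constant $\kappa$. Take $W=\emptyset$, $p=1$ and $t=0$ in (\ref{interp}). Since $\cF$ is skew-symmetric and (\ref{two}) has total mass 1,
\[
1=\frac{\kappa}{2\sqrt{2\pi}}\int d^2z\,d^2w\;\cF(z,w)\,w=\kappa .
\]
The case $W=\emptyset$ of (\ref{interp}) now says that $K$ reproduces polynomials of degree less than $N$:
\begin{equation}
\label{reproduce}
\fl p(t)=\int d^2z\,d^2w\;p(z)\,\cF(z,w)\,K(w,t)=\int d^2z\,d^2w\;K(t,z)\,\cF(z,w)\,p(w).
\end{equation}
The second form follows from the first by the skew-symmetry of $K$ and $\cF$. Taking monomials for $p$ shows that the matrix (\ref{A}) is invertible and that $K(z,w)=\sum_{k,l}(A^{-1})_{kl}\,z^{k-1}w^{l-1}$.

For general $W$, choose $p(z)=K(s,z)$ in (\ref{interp}). By (\ref{reproduce}) the integral equals $G(W,t,s)$, so
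\begin{equation}
G(W,t,s)=K(s,t)\,G(W)-\sum_{a=1}^m K(s,w_a)\,G(W^{a\to t}).
\end{equation}
This is the expansion of a Pfaffian along its last column, with the alternating signs absorbed by moving $t$ to position $a$. Since $G(\emptyset)=1$, induction gives, for all even $m$,
\begin{equation}
\label{G}
G(w_1,\ldots,w_m)=\Pf\bigl[-K(w_a,w_b)\bigr]_{a,b=1}^m .
\end{equation}
Pfaffian formulae of this kind for products of characteristic polynomials were derived from the joint density in \cite{Kieburg10}.

\section{$n$-point densities}

The $n$-point density is the measure on $\mathbb{C}^n$ given by
\begin{equation}
\label{Rn}
R_n(z_1,\ldots,z_n)=\Bigl\langle\,\sum_{\lambda_1,\ldots,\lambda_n}\ \prod_{j=1}^n\delta^2(z_j-\lambda_j)\Bigr\rangle_N ,
\end{equation}
where the sum runs over $n$-tuples of distinct eigenvalues. It includes the singular parts that come from real eigenvalues and from conjugate pairs. We write products of kernels for convolutions, as in $K\cF(z,z')=\int d^2w\,K(z,w)\cF(w,z')$. The result to be proved is that, for every even $N\geqslant2$ and every $n\geqslant1$,
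\begin{equation}
\label{main}
\fl R_n(z_1,\ldots,z_n)=\Qdet\left[\begin{array}{cc}K\cF&K\\ \cF K\cF-\cF&\cF K\end{array}\right]
=\Pf\left[\begin{array}{cc}-K&K\cF\\-\cF K&\cF K\cF-\cF\end{array}\right].
\end{equation}
Each matrix consists of $n\times n$ blocks, and block $(k,l)$ is the displayed $2\times2$ matrix evaluated at $(z_k,z_l)$. The second equality is the usual Pfaffian form of the quaternion determinant of a self-dual matrix \cite{Dyson70} and may serve as its definition: multiply each block on the right by $\left({\ 0\atop-1}\ {1\atop0}\right)$ and take the Pfaffian.

In each term of the Pfaffian, every $z_k$ enters exactly one factor $\cF$. The term is thus a polynomial times a product of measures in disjoint pairs of variables, with the auxiliary variables integrated out, and it is a well-defined measure. In \cite{Sommers07} the diagonal entries $K\cF$ and $\cF K$ are printed in the opposite order. This makes no difference for $n\leqslant2$. For $n\geqslant3$ the order has to be read as in (\ref{main}), since otherwise one variable would enter two singular factors $\cF$.

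To prove (\ref{main}), let $R(W|z_1,\ldots,z_n)$ be defined as in (\ref{Rn}), with $[\cdots]_W$ in place of $\langle\cdots\rangle_N$. For $W=\emptyset$ this is $R_n$, and for $n=0$ it is $G(W)$. Integrate against bounded test functions and apply (\ref{master}) to the sum over $\lambda_1$. The points $\lambda_2,\ldots,\lambda_n$ are then chosen from $\Lambda\cup w$, and either none or exactly one of them is the partner $w$. With $Z=(z_2,\ldots,z_n)$ these two cases give
\begin{equation}
\label{rec}
\fl R(W|z_1,Z)=\int d^2w\;\cF(z_1,w)\,R(W,z_1,w|Z)+\sum_{j=2}^n\cF(z_1,z_j)\,R(W,z_1,z_j|Z\setminus z_j).
\end{equation}

It remains to recognize (\ref{rec}) as a row expansion. Attach two labels $z$ and $\hat z$ to a point, and define skew-symmetric matrix entries by
\begin{equation}
\begin{array}{ll}
(z,z')=-K(z,z'),&\quad(z,\hat z')=K\cF(z,z'),\\[2pt]
(\hat z,z')=-\cF K(z,z'),&\quad(\hat z,\hat z')=\cF K\cF(z,z')-\cF(z,z').
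\end{array}
\end{equation}
Let $P(W|z_1,\ldots,z_n)$ be the Pfaffian whose rows and columns carry the labels
\[
w_1,\ldots,w_m,\ z_1,\hat z_1,\ \ldots,\ z_n,\hat z_n .
\]
For $W=\emptyset$ it is the Pfaffian in (\ref{main}), and for $n=0$ it is the one in (\ref{G}).

The row $\hat z_1$ is a sum of two parts, and the Pfaffian is linear in this row, taken together with its column. The first part is $\int d^2w\,\cF(z_1,w)$ times the row of a label $w$. It contributes
\[
\int d^2w\;\cF(z_1,w)\,P(W,z_1,w|Z).
\]
The second part has the entries $-\cF(z_1,z_j)$ in the columns $\hat z_j$, $j\geqslant2$, and zeros elsewhere. Both $\hat z_1$ and $\hat z_j$ stand in even positions, so such an entry is multiplied by minus the Pfaffian with these two labels deleted. In that Pfaffian we move $z_j$ to the place just after $z_1$, which costs no sign because it passes $j-2$ pairs of labels. The second part therefore contributes
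\[
\sum_{j=2}^n\cF(z_1,z_j)\,P(W,z_1,z_j|Z\setminus z_j).
\]
Thus $P$ obeys the recursion (\ref{rec}) as well. By (\ref{G}), $P$ and $R$ agree for $n=0$ and every $W$ of even length. By induction they agree for all $n$, and the case $W=\emptyset$ proves (\ref{main}).

For illustration, the first two densities are read off from (\ref{rec}) as
\begin{eqnarray}
\fl R_1(z)=\int d^2w\;\cF(z,w)\,K(w,z),\\
\fl R_2(z_1,z_2)=\cF(z_1,z_2)K(z_2,z_1)+\int d^2w\,d^2w'\,\cF(z_1,w)\cF(z_2,w')\,G(z_1,w,z_2,w').
\end{eqnarray}
In $R_1$ the two terms of (\ref{F}) give Edelman's density of complex eigenvalues \cite{Edelman97} and the density of real eigenvalues of Edelman, Kostlan and Shub \cite{Edelman94}. The former is an input in \cite{Sommers07}, whereas here it is a consequence. With the three terms of (\ref{G}) inserted, $R_2$ is the expression from which the 2-point scaling forms of \cite{Sommers07} are calculated.

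\section{Conclusion}

For even $N$ we have obtained all eigenvalue correlations of the real Ginibre ensemble by applying (\ref{master}) twice, once to Lagrange's formula and once to the definition of the densities. Real and complex eigenvalues share one kernel because, counted with signs, every eigenvalue has exactly one partner. For the same reason the ensemble never has to be split according to the number of real eigenvalues. The normalization comes from the total probability of a $2\times2$ matrix, so no group volume is evaluated. The sum rule (\ref{signs}) needs even dimension, and we have not treated odd $N$, for which we refer to \cite{Sommers08,Forrester09}.

\end{document}
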